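# ONE FINITARILY MARKOVIAN RULE FOR ALL ERGODIC SYSTEMS OF POSITIVE ENTROPY

Claude

*Autonomous unpublished manuscript*

We construct a single rule $f$, which reads a finite but variable number of past letters, such that every ergodic system with entropy strictly between zero and one bit is isomorphic to a stationary solution of $X_t=f(\dots,X_{t-2},X_{t-1})+\xi_t \pmod 2$. Here the $\xi_t$ are identically distributed and independent of the past. The same holds over any finite alphabet, for any nonuniform noise distribution of the right entropy. Thus one context tree with fixed transition probabilities carries every ergodic system of its entropy. It also follows that every ergodic system of entropy $\log r$ is the natural extension of a uniformly $r$-to-one endomorphism. No continuous transition kernel is universal in this way, and no bound can be put on the tail of the look back time.

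*Keywords:* stationary processes, finitarily Markovian processes, innovations, generators

*Classification:* 37A35, 60G10, 60G25, 62G05

## 1. INTRODUCTION

A stationary process is finitarily Markovian (FM) if its past almost surely ends in a **memory word**, a finite word after which the earlier letters have no influence on the next one. Morvai and Weiss [19] showed how to estimate the next conditional distribution of such a process along stopping times of density one. They assumed that the **look back time**, the length of the shortest such word, has a sufficiently fast exponential tail. We ask how much of the theory of stationary processes lies within the FM class, and how much one knows about a process after learning its memory words and the distributions that follow them.

For zero entropy the first question was answered by Kalikow, Katznelson and Weiss [14]. Every such system is isomorphic to a process whose next letter is determined by a finite portion of the past. Kalikow [13] obtained a representation of this kind for all aperiodic systems, using countable partitions of infinite entropy. In Example 2.8 of [19] an irrational rotation is turned into an FM process of positive entropy, in which every memory word is followed by the probabilities $1/3$ and $2/3$ in some arrangement. We show that, up to isomorphism, this form is completely general. Moreover, the memory words and the arrangements can be fixed in advance.

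In the binary case the result reads as follows. *There is an explicit finitary rule $f$ such that, for every $0<\epsilon<1/2$, every ergodic system of entropy $H(\epsilon,1-\epsilon)$ is isomorphic to a stationary solution of*

$$X_t=f(\dots,X_{t-2},X_{t-1})+\xi_t \pmod 2,$$

*where $\xi_t$ is independent of the past and equals one with probability $\epsilon$.*

The process $X$ is a generator of the size given by Krieger's theorem [16]. Its **innovations** $\xi$ form a Bernoulli factor of full entropy, as in Sinai's theorem [24]. Discrete processes rarely have independent innovations, cf. Rosenblatt [22], but we find that having them places no restriction on the isomorphism class. In particular the uniform endomorphisms of Hoffman and Rudolph [12] have arbitrary ergodic natural extensions of the appropriate entropy.

It has been known since Bramson and Kalikow [5] that one positive kernel can have several stationary distributions. Kernels with particular non-Bernoulli behaviour have also been constructed, cf. [3, 14]. Here one kernel has all the behaviour that its entropy permits.

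The proof uses several earlier ideas. These are the interval algorithm of Han and Hoshi [11], the stationary queue of Loynes [17], the majority votes of [5], and Furstenberg's perfect filtering of a zero entropy signal [9, 10]. The final passage from an extension to an isomorphism follows [13] and rests on theorems of Austin [1] and Thouvenot [25].

Section 2 contains the definitions and Section 3 describes the rule. Sections 4 and 5 prepare the proof of the main theorem, which is given in Section 6. Section 7 derives an intermittent estimator. Section 8 shows that long tails and discontinuities cannot be avoided. The Appendix states the results that we quote.

For background on estimation cf. [6, 18, 20], and on stationary distributions of context trees cf. [7].

## 2. RULES AND THEIR SOLUTIONS

Let $\mathcal X=\{0,1,\dots,a-1\}$ with $a\ge2$. We write $X_m^n=(X_m,\dots,X_n)$, and $X_{<t}$, $X_{\le t}$ for infinite pasts. Logarithms are to base 2, and $h$ denotes the entropy rate. A *system* is an invertible measure preserving transformation of a standard probability space. A two sided stationary process is identified with its shift.

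**Definition 2.1.** A word of positive probability is a memory word if $P(X_1=\cdot\mid X_{\le0})$ is almost surely constant on the event that $X_{\le0}$ ends in this word. The look back time $\tau$ is the length of the shortest memory word in which $X_{\le 0}$ ends. An ergodic process is FM if $\tau<\infty$ almost surely.

**Definition 2.2.** A *rule* is a set of finite words, called contexts, none of which is a suffix of another, together with a function $f$ from this set to $\{0,1\}$. If a past ends in a context, $f$ of the past means $f$ of that context.

Any algorithm which reads the past backwards, and outputs a bit if it halts, defines a rule.

Put $x\oplus0=x$. Let $x\mapsto x\oplus1$ interchange the letters 0 and 1 and fix all others. Call a probability vector $p$ on $\mathcal X$ *admissible* if

$$p(1)<p(0)<1 .$$

Zero entries are allowed. Every nonuniform vector of positive entropy is admissible after the letters are renamed.

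**Definition 2.3.** A stationary process $X$ is an *$(f,p)$-solution* if $X_{<t}$ almost surely ends in a context and

$$X_t=\xi_t\oplus f(X_{<t}),\tag{1}$$

where $\xi_t$ has distribution $p$ and is independent of $X_{<t}$.

Since $\xi_t$ is a function of $X_{\le t}$, the $\xi_t$ are independent. Every solution has entropy $H(p)$. Every ergodic solution is FM, because its contexts of positive probability are memory words.

**Example 2.4.** If there are finitely many contexts, every past ends in one, and $p$ is strictly positive, then there is exactly one solution. It is a mixing Markov chain of finite order.

**Example 2.5.** Let $a=3$ and $p=(1/2,0,1/2)$. The rule forbids one of the letters 0 and 1, and a fair coin chooses between the two letters that remain.

## 3. THE UNIVERSAL RULE

A *token* is either a single nonzero letter or a pair $0y$ with $y\in\mathcal X$. A nonzero letter always ends a token. Hence a sequence $x$ with nonzero letters arbitrarily far to the left splits into tokens in exactly one way, and any finite part of the splitting can be found from a finite part of the past.

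The second place of a pair is a *slot*. The *skeleton* of $x$ is obtained by writing $*$ in every slot. If a skeleton has single tokens arbitrarily far to the left, then every way of filling its slots gives a sequence with that same skeleton.

Fix a computable bijection from $\{0,1,2,\dots\}$ onto the triples $(n,i,d)$ with $n,i\ge1$ and $d\ge0$. Given a slot, count the single tokens between its pair and the preceding pair. The corresponding triple is the *address* of the slot, and $n$ is its *level*. The slot is a *data slot* if $d=0$ and a *control slot* otherwise. The past $x_{<t}$ determines whether $t$ is a slot, and its address.

We need three more objects.

- A slot is *binary* if it carries 0 or 1. For $d\ge1$ the *vote* $v_t^{n,i,d}(x)$ is the majority letter in the last $3^{n+i+d}$ binary slots before $t$ with address $(n,i,d)$.
- The *view* $V^n(x)$ is the skeleton of $x$, with $*$ replaced by $(*,x_t)$ at the slots $t$ of level $n$. All views use the same finite alphabet.
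- A *program* is a $\{0,1\}$-valued function of a past over this alphabet which depends on finitely many coordinates. Fix a computable list $\psi_1,\psi_2,\dots$ in which every program occurs infinitely often and $\psi_k$ depends only on the last $k$ coordinates.

Now define $f(x_{<t})$ as follows.

1. If $t$ is not a slot, output 0.
2. If $t$ is a control slot with address $(n,i,d)$, output $v_t^{n,i,d+1}(x)$.
3. If $t$ is a data slot of level $n$, find the least $k$ with $v_t^{n,k,1}(x)=1$ and output $\psi_k(V^{n+1}(x)_{<t})$.

From now on $f$ denotes this rule. It depends only on $a$.

The control slots will store a choice of one program for each level. The data slots will carry noisy information about a hidden process. The program of level $n$ will recover that information from level $n+1$ and transmit it again.

## 4. GENERATING A HIDDEN PROCESS

Fix an admissible $p$. We first show that any process of small positive entropy can be produced by a machine whose only input is the skeleton of an independent sequence.

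**Lemma 4.1.** There is a constant $C=C(p)>0$ with the following property. Let $Z$ be an ergodic finite alphabet process with $0<h(Z)<1/C$. Then the product of $Z$ with a suitable i.i.d. process has a countably valued factor $Q$ such that

(i) $H(Q_0)<\infty$ and $Z$ is measurable with respect to $Q$;

(ii) $Q_t$ has a coordinate $B_t\in\mathcal X\cup\{*\}$, and $Q_t$ is a function of $Q_{<t}$ and $B_t$;

(iii) if $B_{t-1}=0$ then $B_t=*$, and otherwise $B_t$ has conditional distribution $p$ given $Q_{<t}$.

P r o o f. Let the $A_t$ be uniform on $[0,1)$ and let the $F_t$ have distribution $p$, all independent of each other and of $Z$. Choose a word of $Z$ with small probability $\beta>0$, and *mark* the times at which it ends. The *block* of a marked time $s$ is $Z_{s+1}^{s'}$, where $s'$ is the next marked time. Let $q_s$ be the conditional distribution of this block given $Z_{\le s}$. The chain rule and Kac's formula give

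$$E\big(H(q_0);\ 0\text{ is marked}\big)=h(Z).$$

*Codewords.* Divide $[0,1)$ into intervals of lengths $q_s(w)$, taking the words $w$ in a fixed order. Let $u_s$ be the point at relative position $A_s$ in the interval of the actual block. Given $Z_{\le s}$, the point $u_s$ is uniform and carries the same information as the block together with $A_s$. By induction, the points belonging to $s$ and to the later marked times are independent and uniform given $Z_{\le s}$.

Repeated subdivision of $[0,1)$ in the proportions $p$ expands $u_s$ into independent digits with distribution $p$. Read digits, at least one, until their interval lies inside the interval of a single block. Insert $*$ after each digit 0. The result is the *codeword* of $s$, and we denote its length by $\ell_s$.

Let $\rho=\max_xp(x)<1$. If $k\ge1$ digits do not suffice, then $u_s$ lies within $\rho^k$ of an endpoint of the interval of its block. Thus

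$$E(\ell_s\mid Z_{\le s})\le2\sum_w\sum_{k\ge0}\min\{q_s(w),2\rho^k\}\le C\,(1+H(q_s)),$$

with $C$ depending only on $\rho$. Since $h(Z)>0$, we can take $\beta$ so small that

$$E(\ell_0+1;\ 0\text{ is marked})\le Ch(Z)+(C+1)\beta<1.\tag{2}$$

*The schedule.* Starting at a marked time $r$, write the codeword of $r$ in the places $r+1,\dots,r+\ell_r$. Treat each later marked time $s$ in turn. As long as the last occupied place is smaller than $s$, append a filler token. A filler beginning at place $t$ is $F_t$ if $F_t\neq0$, and is $0*$ otherwise. Then append the codeword of $s$.

If the preceding codeword ended at $e$, the codeword of $s$ ends no later than $\max(e,s)+\ell_s+1$. If $e\le s$ and $F_s\ne0$, it begins exactly at $s+1$.

Call a marked time $s$ *open* if

$$\sum_{r\le t<s,\ t\text{ marked}}(\ell_t+1)\le s-r\qquad\text{for every marked }r<s .$$

Define $D_0=0$ and $D_{t+1}-D_t=(\ell_t+1)1_{\{t\text{ marked}\}}-1$. By (2) and the ergodic theorem, $D_t\to+\infty$ as $t\to-\infty$. A time minimizing $D$ among the nonpositive marked times is open, so open times have positive probability.

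Call $s$ a *renewal* if it is open and $F_s\ne0$. By independence and ergodicity there are renewals arbitrarily far in both directions. Iterating the bound above shows that $e\le s$ at an open time $s$, whatever the earlier starting time. Hence after a renewal $s$, all schedules started before $s$ agree with the one started at $s$. This defines a two sided stationary schedule. Let $B_t$ be its symbol at place $t$.

*The process $Q$.* When a codeword ends at $t$, we *print* its block and call it $O_t$. At other times $O_t$ is empty. Let $J_t=1$ if the last block printed up to time $t$ ends, in $Z$, exactly at time $t$. Otherwise let $J_t=0$. Put $Q_t=(B_t,O_t,J_t)$.

Every letter of $Z$ is printed exactly once, so stationarity gives $E|O_0|=1$. Therefore $H(Q_0)<\infty$. At each renewal $J_t=1$, so $Q_{\le t}$ determines both the blocks printed so far and their positions in $Z$. This proves (i).

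In particular $Q_{\le t}$ determines the marked time $s$ whose block is to be printed next, and the distribution $q_s$. It also determines which part of the codeword of $s$ has been written. With $B_{t+1}$ one can then compute $O_{t+1}$ and $J_{t+1}$. This proves (ii).

For (iii), consider the schedule started at the first marked time $r\ge-N$, regard $Z_{\le r}$ as printed, and condition on it. Every token comes from an unused digit or an unused filler letter. Which source is used depends only on the earlier tokens. Hence the initial letters of the tokens are independent with distribution $p$. Moreover $Q_{r+1}^t$ is a function of $Z_{\le r}$ and $B_{r+1}^t$. So (iii) holds for this schedule. On any fixed finite interval its process $Q$ agrees with the stationary one with probability tending to one as $N\to\infty$, and (iii) follows. □

Fill the slots of $B$ with further independent letters of distribution $p$, and call the result $\xi$. Put $\mathcal G_t=\sigma(Q_{\le t},\xi_{\le t})$. By (iii),

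$$\xi_t\text{ has distribution }p\text{ and is independent of }\mathcal G_{t-1}.\tag{3}$$

The skeleton of $\xi$ is $B$, and every address has positive probability. The processes constructed from $Q$ and $\xi$ below are factors of the ergodic product of $Z$ with an i.i.d. process.

## 5. READING THE SLOTS

Let $\mathcal S$ be the $\sigma$-field generated by $B$ and the positions of the binary slots of $\xi$. Given $\mathcal S$, the letters of $\xi$ in these slots are independent, and each equals 1 with probability

$$\epsilon=\frac{p(1)}{p(0)+p(1)}<\frac12 .$$

Put $\kappa=2(1/2-\epsilon)^2$ and

$$e(m)=\sum_{j>m}3^{j^2}\exp(-\kappa3^j).$$

This sequence decreases faster than any exponential.

**Lemma 5.1.** There is a stationary filling $Y$ of the control slots, with $Y_t$ a function of $\xi_{\le t}$, which satisfies (1) at all control slots and for which

$$P\big(v_t^{n,i,d}(Y)=1\mid\mathcal S\big)\le e(n+i).$$

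P r o o f. Fix $n$ and $i$, and call $d$ the depth. Let $Y^{(D)}$ equal $\xi$ at depths $d\ge D$, and define it by (1) successively at depths $D-1,\dots,1$. Its binary slots are those of $\xi$.

A vote polls finitely many slots. Each of them uses a vote of the next depth, and so on. The family of votes reached in this way from a given one is $\mathcal S$-measurable. At most $3^{j^2}$ of them have depth $j-n-i$.

Call a vote *bad* if its value on $\xi$ is 1. By Hoeffding's inequality, the conditional expected number of bad votes in the family is at most $e(n+i)$. So almost surely none is bad from some depth $D_0$ on.

For $D\ge D_0$, downward induction shows that all votes of the family of depth at least $D_0$ have value 0 on $Y^{(D)}$. Hence the given vote does not depend on $D$ for large $D$. It equals 0 if the family has no bad vote at all. Take $Y=\lim_DY^{(D)}$. □

Given positive integers $k_1,k_2,\dots$, fill each control slot $t$ with

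$$Y_t\oplus1_{\{i\ge k_n\}},\qquad\text{where }(n,i,d)\text{ is the address of }t.\tag{4}$$

Interchanging 0 and 1 reverses a majority, so this filling also satisfies (1) at the control slots.

Say that there is an *error* at $(t,n,i)$ if $v_t^{n,i,1}(Y)=1$. A data slot $t$ of level $n$ is *clean* if there is no error at $(t,n,i)$ for any $i$. At a clean slot the rule selects the program $\psi_{k_n}$. Cleanness does not depend on the numbers $k_n$, which will allow us to choose them one at a time.

Fix $n_0$ with $\sum_{i\ge1}e(n_0+i)<1/2-\epsilon$. For $n\ge n_0$, clean slots of level $n$ have positive probability. Also, for every $i$, the letter 1 has frequency at most $\epsilon+e(n+i)<1/2$ among the binary slots of $Y$ with address $(n,i,1)$.

Choose $\{0,1\}$-valued Borel functions $\phi_1,\phi_2,\dots$ which separate the possible pasts of $Q$. If $t$ is a data slot with address $(n,i,0)$ and $s$ is the preceding slot, define the *signal*

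$$S_t=\phi_i(Q_{\le s}).$$

At all other times put $S_t=0$. Then $S_t$ is a function of $Q_{<t}$. Let $W^n$ be the sequence $B$ with $*$ replaced by $(*,\xi_t\oplus S_t)$ at the clean slots $t$ of level $n$.

**Lemma 5.2.** For $n\ge n_0$, the past $Q_{\le t}$ is a function of $W^n_{\le t}$ almost surely.

P r o o f. Write $W=W^n$. By Lemma 4.1 (i) and (ii), for every $m$,

$$H(W_1^m\mid W_{\le0},Q_{\le0})=m\,h(W,Q)\ge m\,h(W)=H(W_1^m\mid W_{\le0}).$$

Thus the future of $W$ is conditionally independent of $Q_{\le0}$ given $W_{\le0}$.

Let $K$ be the event that 0 is a clean slot of level $n$. It is determined by $W_0$. Let $L_i$ be the event that the first slot after 0 has address $(n,i,0)$ and shows the letter 0 in $W$.

On $K$, the next slot has this address with a constant conditional probability $c_i>0$ given $\mathcal G_0$. It is then clean, because no control slot has intervened. By (3),

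$$P(L_i\mid\mathcal G_0)=c_i\,p\big(\phi_i(Q_{\le0})\big)\qquad\text{on }K.$$

On $K$ this quantity is a function of $Q_{\le0}$, so it equals $P(L_i\mid W_{\le0},Q_{\le0})=P(L_i\mid W_{\le0})$. Since $p(0)\ne p(1)$, the past $W_{\le0}$ determines every $\phi_i(Q_{\le0})$ on $K$. Hence it determines $Q_{\le0}$ on $K$.

For a general time $t$, go back to the last clean slot of level $n$ and then move forward by Lemma 4.1 (ii). □

**Lemma 5.3.** Let $n\ge n_0$ and $\delta>0$. There are an index $k$ and a stationary sequence of events $G_t$, with $P(G_t)\ge1-\delta$, such that on $G_t$

$$\psi_k(V^n(x)_{<t})=S_t$$

for every filling $x$ of $B$ with the following two properties:

(a) its control slots of level $n$ are given by (4), for some value of $k_n$;

(b) $x_s=\xi_s\oplus S_s$ at all clean slots $s$ of level $n$ in $[t-k,t)$.

P r o o f. By Lemma 5.2 there are $m$ and a $\{0,1\}$-valued function $\chi$ of $(W^n)_{t-m}^{t-1}$ which equals $S_t$ with probability at least $1-\delta/3$. To evaluate $\chi$ from the view, a program has to recognize the clean slots without knowing $k_n$.

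Let $M$ be a positive integer and $M'$ an odd positive integer. Declare a data slot $s$ of level $n$ clean if, for each $i\le M$, the vote $v_s^{n,i,1}(x)$ agrees with the majority of the last $M'$ binary slots before $s$ with address $(n,i,1)$. The interchange in (4) affects both majorities alike. So the declaration is the same as it would be for $Y$.

For each fixed $i$, the ergodic theorem shows that the second majority on $Y$ is 0 for all large $M'$. Choose first $M$ and then $M'$ large. Then all declarations in $[t-m,t)$ are correct with probability at least $1-\delta/3$.

Finding the addresses and making the declarations takes a finite part of the view. Its length depends neither on $k_n$ nor on the letters in data slots. Choose a bound which this length exceeds with probability at most $\delta/3$.

The program outputs 0 if the bound is exceeded. Otherwise it erases the letters in all slots not declared clean, and applies $\chi$. This program is $\psi_k$ for some $k\ge m$. Let $G_t$ be the event that none of the three exceptions occurs. □

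## 6. REPRESENTING AN ERGODIC SYSTEM

**Theorem 6.1.** Let $f$ be the rule of Section 3 and let $p$ be any admissible vector. An ergodic system is isomorphic to an $(f,p)$-solution if and only if its entropy is $H(p)$.

P r o o f. Necessity was noted in Section 2. Let $T$ be ergodic with entropy $H(p)$. By Lemmas 9.1 and 9.2, $T$ is the product of a Bernoulli shift and a finite alphabet process $Z$ with $0<h(Z)<1/C$. To make $h(Z)$ positive, move a Bernoulli factor of small entropy into $Z$ if necessary. Apply Sections 4 and 5 to $Z$.

*Step 1: choice of the programs.* By Lemma 5.2 there are nondecreasing positive integers $m_n$, $n\ge n_0$, such that $Q_0$ can be guessed from the last $m_n$ symbols of $W^n_{\le0}$ with error probability at most $2^{-n}$. Put $\eta_n=2^{-n}/m_n$.

Once $k_n$ is chosen, (4) determines the index $I_t$ which the rule selects at each data slot $t$ of level $n$. This index is finite, since for fixed $t$ and $n$ there are almost surely only finitely many errors. The *children* of $t$ are the data slots of level $n+1$ in $[t-I_t,t)$. Its *descendants* are $t$ itself, its children, their children, and so on.

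Put $k_n=1$ for $n<n_0$. Suppose that $n\ge n_0$ and that $k_1,\dots,k_{n-1}$ have been chosen. The descendants of time 0 at level $n$ are then defined and form a finite set, possibly empty. Choose $R_n$ so that they lie in $(-R_n,0]$ with probability at least $1-\eta_n$.

Apply Lemma 5.3 to level $n+1$ with $\delta=\eta_n/R_n$, and let $k_n$ be the resulting index. Call a data slot $t$ of level $n$ *faulty* if the corresponding event $G_t$ fails. Then

$$P(0\text{ has a faulty descendant of level }n)\le2\eta_n.\tag{5}$$

*Step 2: construction of a solution.* Define a filling $X^N$ of $B$ as follows. Use (4) in the control slots and $\xi_t\oplus S_t$ in the data slots of level at least $N$. Then fill the data slots of levels $N-1,\dots,1$ successively by (1). This is possible because at level $n$ the rule uses no data slots except those of level $n+1$.

Downward induction on the level, using Lemma 5.3, gives the following fact.

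$(*)$ If $t$ is a clean slot of level at least $n_0$ with no faulty descendant, then $X_t^N=\xi_t\oplus S_t$ for every $N$.

We claim that almost surely every sequence $(X_t^N)_N$ is eventually constant. Call $t$ *unsettled* otherwise. An unsettled slot is a data slot, and one of its finitely many children is unsettled. So it begins an infinite chain of unsettled slots $t_n$, where $t_n$ has level $n$ and $t_{n+1}$ is a child of $t_n$.

By (5) and the Borel–Cantelli lemma, $t_n$ has no faulty descendant when $n$ is large. By $(*)$ it is then not clean.

At a data slot $t$ of level $n$ which is not clean, there is an error at $(t,n,i)$ for some $i\ge I_t-1$. Indeed, if $I_t<k_n$ there is one at $i=I_t$. If $I_t>k_n$ there is one at $i=I_t-1$. If $I_t=k_n$, all errors have $i>I_t$.

On the other hand $\sum_{n,i}4^{n+i}e(n+i)<\infty$. So almost surely all but finitely many errors $(t,n,i)$ satisfy $|t|>4^{n+i}$. For all large $n$ we conclude that $|t_n|>4^n$ and $I_{t_n}\le|t_n|$. The second inequality gives $|t_{n+1}|\le2|t_n|$, which is incompatible with the first. The claim follows.

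Let $X=\lim_NX^N$. The process $X$ is stationary and $X_t$ is $\mathcal G_t$-measurable. The rule halts on $X_{<t}$, since every address has infinitely many binary control slots in the past when $d\ge 1$, and every $I_t$ is finite. Each instance of (1) involves finitely many letters, so it holds in the limit. By (3), $X$ is an $(f,p)$-solution.

*Step 3: recovery of $Z$.* By (1), $X$ determines $\xi$. Hence it determines $B$, $Y$ and the clean slots. Define $\widetilde W^n$ like $W^n$, but with $X_t$ in place of $\xi_t\oplus S_t$. This is a function of $X$. By $(*)$ and (5),

$$P(\widetilde W^n_0\ne W^n_0)\le\sum_{j\ge n}2\eta_j\le4\eta_n .$$

Applying the guess of Step 1 to $\widetilde W^n$ gives $Q_0$ with error probability at most $2^{-n}+4m_n\eta_n=5\cdot2^{-n}$. Therefore $Q$, and with it $Z$, is measurable with respect to $X$.

*Step 4: the isomorphism.* By Step 3, $X$ is isomorphic to $(Z,X)$. By Lemma 9.3, this is the product of $Z$ and a Bernoulli shift, whose entropy must be $H(p)-h(Z)$. The system $T$ has the same description. Lemma 9.1 shows that the two are isomorphic. □

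**Corollary 6.2.** Let $0<h<\log a$. The ergodic systems of entropy $h$ can all be represented by FM processes on $a$ letters which have the same memory words and the same conditional distributions after these words.

P r o o f. Choose a strictly positive admissible $p$ with $H(p)=h$, and apply Theorem 6.1. Every word has positive probability under every solution. So a word $w$ is a memory word exactly when $f$ takes a single value on the pasts ending in $w$ on which it is defined. This condition does not involve the solution. □

An endomorphism is *uniformly $r$-to-one* if it has entropy $\log r$ and almost every point has $r$ preimages, each of conditional probability $1/r$, cf. [12].

**Corollary 6.3.** For every integer $r\ge2$, every ergodic system of entropy $\log r$ is the natural extension of a uniformly $r$-to-one endomorphism.

P r o o f. Take $a=r+1$, with $p(1)=0$ and $p(x)=1/r$ for the other letters. Let $X$ be a solution isomorphic to the inverse of the given system. On the space of pasts, consider the map which deletes the last letter. By (1) it is uniformly $r$-to-one. Its natural extension is the inverse shift of $X$. □

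The binary rule also covers infinite entropy, in the form of an autoregression with Gaussian noise.

**Corollary 6.4.** Let $a=2$. Every ergodic system of infinite entropy is isomorphic to a real stationary process $U$ satisfying

$$U_t=(-1)^{f(X_{<t})}+\gamma_t,\qquad X_t=1_{\{U_t<0\}},$$

where $\gamma_t$ is standard normal and independent of $U_{<t}$.

P r o o f. Let $\zeta$ be normal with mean and variance one, and put $p(1)=P(\zeta<0)$. By Lemmas 9.1 and 9.2 and Theorem 6.1, the system is the product of an $(f,p)$-solution $X$ and an i.i.d. uniform sequence $A$.

Let $\zeta_t$ be the $A_t$-quantile of the distribution of $\zeta$ conditioned on $1_{\{\zeta<0\}}=\xi_t$. Then $\zeta_t$ is distributed like $\zeta$ and is independent of the past. Put $U_t=(-1)^{f(X_{<t})}\zeta_t$. We have $1_{\{U_t<0\}}=X_t$, so $U$ determines $(X,A)$. Finally, $\gamma_t=(-1)^{f(X_{<t})}(\zeta_t-1)$ is standard normal given the past. □

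## 7. ESTIMATING ALONG STOPPING TIMES

Suppose that we observe $X_0,X_1,\dots$ and do not know $p$. Let $\lambda_1<\lambda_2<\cdots$ be the times $t$ at which $X_0^t$ ends in a context, and let $f_n$ be the value of the rule on $X_0^{\lambda_n}$. For $n\ge2$ define

$$\hat p_n(x)=\frac1{n-1}\sum_{j=1}^{n-1}1_{\{X_{\lambda_j+1}\oplus f_j=x\oplus f_n\}} .$$

**Theorem 7.1.** For every admissible $p$ and every ergodic $(f,p)$-solution, almost surely $\lambda_n/n\to1$ and

$$\max_{x\in\mathcal X}\big|\hat p_n(x)-P(X_{\lambda_n+1}=x\mid X_0^{\lambda_n})\big|=O\left(\sqrt{\frac{\log\log n}{n}}\right).$$

P r o o f. Every time $t\ge k$ whose context has length at most $k$ is one of the $\lambda_n$. By the ergodic theorem these times have a density, and it tends to one as $k\to\infty$. This gives the first assertion.

The conditional probability to be estimated is $p(x\oplus f_n)$. Since the $\lambda_j$ are stopping times, the variables $X_{\lambda_j+1}\oplus f_j=\xi_{\lambda_j+1}$ are independent with distribution $p$. The law of the iterated logarithm gives the second assertion. □

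Thus one scheme of density one attains the parametric rate on a suitable coding of every ergodic system with entropy in $(0,\log a)$.

## 8. THE NECESSITY OF LONG TAILS

For a finite alphabet process put $\Delta_k=H(X_1\mid X_{-k+1}^0)-h(X)$. Then

$$\sum_{k=0}^{n-1}\Delta_k=H(X_1^n)-nh(X)=I(X_{\le0};X_1^n).\tag{6}$$

The number $\Delta_k$ is the conditional mutual information of $X_1$ and $X_{\le-k}$ given $X_{-k+1}^0$. Words which end in a memory word contribute nothing to it. So for an FM process on $a$ letters,

$$\Delta_k\le P(\tau>k)\log a.\tag{7}$$

Together with known results on mixing, this identifies the systems covered by the tail assumption of [19].

**Proposition 8.1.** A finite alphabet FM process with $E\tau<\infty$ is isomorphic to the product of a Bernoulli shift, possibly trivial, and a finite cyclic permutation. In particular it is isomorphic to a finite state Markov chain.

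P r o o f. By (6) and (7), the past and the future have finite mutual information. Their joint distribution is therefore absolutely continuous with respect to the product of the marginals.

By Lemma 9.4, the system is a tower of constant height $d$ over a Bernoulli shift of entropy $d\,h(X)$. So is the product of a $d$-cycle and a Bernoulli shift of entropy $h(X)$. The bases are isomorphic by Lemma 9.1, and hence so are the towers. □

No weaker tail bound is enough for all systems. The argument is of the slow entropy type, cf. [15, 23].

**Theorem 8.2.** Let $0<h<\infty$.

(a) For every positive sequence $\varphi(k)\to0$, some ergodic system of entropy $h$ is not isomorphic to any finite alphabet FM process with $P(\tau>k)=O(\varphi(k))$.

(b) For every continuous transition kernel $g$ on a finite alphabet, some ergodic system of entropy $h$ is not isomorphic to any stationary process with $P(X_0=x\mid X_{<0})=g(x\mid X_{<0})$.

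P r o o f. We construct a system of entropy $h$ with no finite generator satisfying $\Delta_k=O(\varphi(k))$. This gives (a) by (7). It also gives (b). Indeed, by uniform continuity of $g$ and of the entropy function, one sequence tending to zero bounds $\Delta_k$ for all processes with kernel $g$.

Put $\Phi_n=1+\sum_{k<2n}\varphi(k)$ and $b_n=\sqrt{n\Phi_n}$. Then $b_n=o(n)$ and $b_n/\Phi_n\to\infty$.

Consider the Baire space of stationary binary distributions with $1/3<P(Z_0=1)<2/3$, in the weak topology. The ergodic distributions of zero entropy form a dense $G_\delta$. This holds because ergodicity is a $G_\delta$ condition, entropy is upper semicontinuous, and periodic orbits are dense.

Let $\mathcal O_m$ consist of the distributions for which, for some $n\ge m$, every Hamming ball of radius $n/4$ in $\{0,1\}^n$ has probability less than $2^{-b_n}$. This set is open.

To see that it is dense, approximate a given distribution by concatenating independent long blocks drawn from it, with a uniformly random phase. Given the phase, the Hamming distance to a fixed word of length $n$ is a sum of independent bounded terms with mean greater than $n/3$. By Hoeffding's inequality, the probability of each ball is exponentially small in $n$, uniformly in its centre.

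Hence some ergodic process $Z$ of zero entropy lies in every $\mathcal O_m$. Let $X$ be any finite generator of the product of $Z$ with a Bernoulli shift of entropy $h$. Choose $l$ so that $Z_0$ can be guessed from $X_{-l}^l$ with error probability below $1/8$.

By Markov's inequality, $\Xi=X_{1-l}^{n+l}$ then yields a word within distance $n/4$ of $Z_1^n$ with probability at least $1/2$. If $\Xi$ and $Z$ were independent, this probability would be less than $2^{-b_n}$ for infinitely many $n$. For these $n$ the data processing inequality gives $I(\Xi;Z)\ge b_n/2-1$.

Also $H(\Xi\mid Z)\ge(n+2l)h$, by subadditivity and because $X$ has entropy $h$ relative to $Z$. By (6),

$$\sum_{k<n+2l}\Delta_k\ge b_n/2-1$$

for infinitely many $n$. If $\Delta_k=O(\varphi(k))$, the left side would be $O(\Phi_n)$, a contradiction. □

## 9. APPENDIX

**Lemma 9.1.** (Ornstein [21], Krieger [16]) Bernoulli shifts of equal entropy, finite or infinite, are isomorphic. Every ergodic system of finite entropy is isomorphic to a finite alphabet process.

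**Lemma 9.2.** (Austin [1]) For every $\delta>0$, an ergodic system of positive entropy is isomorphic to the product of a Bernoulli shift and a system of entropy less than $\delta$.

**Lemma 9.3.** (Thouvenot [25]) Let $Z$ be an ergodic finite alphabet process, let $A$ be an i.i.d. process independent of $Z$, and let $X$ be a finite alphabet factor of $(Z,A)$. Then $(Z,X)$ is isomorphic to the product of $Z$ and a Bernoulli shift, possibly trivial.

The process $A$ need not be finite valued. The process $X$ is a limit in probability of factors which use finite quantizations of $A$, and being Bernoulli relative to $Z$ is preserved under such limits, cf. [25] and the account of the relative theory in [1].

**Lemma 9.4.** (Berbee [2], cf. Section 4 of [4]; Friedman and Ornstein [8]) Let $X$ be an ergodic finite alphabet process. Suppose that the joint distribution of its past and future is not singular with respect to the product of the marginals. Then there is a partition into finitely many sets, say $d$, cyclically permuted by the shift, on each of which the process of $d$-blocks is absolutely regular. On each of these sets the $d$th power of the shift is isomorphic to a Bernoulli shift, possibly trivial.

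## REFERENCES

[1] T. Austin: Measure concentration and the weak Pinsker property. Publ. Math. IHÉS *128* (2018), 1–119.

[2] H. C. P. Berbee: Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112, Amsterdam 1979.

[3] N. Berger, D. Conache, A. Johansson, and A. Öberg: Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891.

[4] R. C. Bradley: Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surveys *2* (2005), 107–144.

[5] M. Bramson and S. Kalikow: Nonuniqueness in $g$-functions. Israel J. Math. *84* (1993), 153–160.

[6] I. Csiszár and Zs. Talata: Context tree estimation for not necessarily finite memory processes, via BIC and MDL. IEEE Trans. Inform. Theory *52* (2006), 1007–1016.

[7] R. F. Ferreira, S. Gallo, and F. Paccaut: Non-regular $g$-measures and variable length memory chains. arXiv:1907.02442.

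[8] N. A. Friedman and D. S. Ornstein: On isomorphism of weak Bernoulli transformations. Adv. Math. *5* (1970), 365–394.

[9] H. Furstenberg: Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. Math. Systems Theory *1* (1967), 1–49.

[10] H. Furstenberg, Y. Peres, and B. Weiss: Perfect filtering and double disjointness. Ann. Inst. H. Poincaré Probab. Statist. *31* (1995), 453–465.

[11] T. S. Han and M. Hoshi: Interval algorithm for random number generation. IEEE Trans. Inform. Theory *43* (1997), 599–611.

[12] C. Hoffman and D. Rudolph: Uniform endomorphisms which are isomorphic to a Bernoulli shift. Ann. of Math. *156* (2002), 79–101.

[13] S. Kalikow: Infinite partitions and Rokhlin towers. Ergodic Theory Dynam. Systems *32* (2012), 707–738.

[14] S. Kalikow, Y. Katznelson, and B. Weiss: Finitarily deterministic generators for zero entropy systems. Israel J. Math. *79* (1992), 33–45.

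[15] A. Katok and J.-P. Thouvenot: Slow entropy type invariants and smooth realization of commuting measure-preserving transformations. Ann. Inst. H. Poincaré Probab. Statist. *33* (1997), 323–338.

[16] W. Krieger: On entropy and generators of measure-preserving transformations. Trans. Amer. Math. Soc. *149* (1970), 453–464.

[17] R. M. Loynes: The stability of a queue with non-independent inter-arrival and service times. Proc. Cambridge Philos. Soc. *58* (1962), 497–520.

[18] G. Morvai and B. Weiss: On estimating the memory for finitarily Markovian processes. Ann. Inst. H. Poincaré Probab. Statist. *43* (2007), 15–30.

[19] G. Morvai and B. Weiss: Intermittent estimation for finite alphabet finitarily Markovian processes with exponential tails. Kybernetika *57* (2021), 628–646.

[20] G. Morvai and B. Weiss: On universal algorithms for classifying and predicting stationary processes. Probab. Surveys *18* (2021), 77–131.

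[21] D. S. Ornstein: Ergodic Theory, Randomness, and Dynamical Systems. Yale University Press, New Haven 1974.

[22] M. Rosenblatt: Stationary processes as shifts of functions of independent random variables. J. Math. Mech. *8* (1959), 665–681.

[23] J. Serafin: Non-existence of a universal zero-entropy system. Israel J. Math. *194* (2013), 349–358.

[24] Ya. G. Sinai: On a weak isomorphism of transformations with invariant measure. Mat. Sb. *63* (1964), 23–42.

[25] J.-P. Thouvenot: Quelques propriétés des systèmes dynamiques qui se décomposent en un produit de deux systèmes dont l'un est un schéma de Bernoulli. Israel J. Math. *21* (1975), 177–207.
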